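# Positive semi-definite embedding converges to a harmonic map and can tear a manifold only from dimension seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive semi-definite (SDP) embedding of Fanuel, Aspeel, Delvenne and Suykens replaces the eigenvalue problem of Diffusion Maps by a semi-definite program. We determine its limit for data on a $k$-dimensional manifold, for vanishing bandwidths above the connectivity scale. The embedding directions converge along subsequences to a sphere-valued map of least Dirichlet energy among those with zero mean. If $k\le6$, the out-of-sample extension is defined on the whole manifold, is Hölder continuous uniformly in the sample size and the bandwidth, and converges uniformly. If $k\ge7$, the same holds away from a set of dimension at most $k-7$. Both statements are sharp: a uniform sample of the seven-dimensional ball is torn at its centre. On an explicit class of surfaces, the limit is the conformal uniformization.

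## 1 Introduction

A non-linear embedding should keep neighbouring data points together. For Diffusion Maps [2] this is well understood, because the eigenvectors of a graph Laplacian converge to eigenfunctions and inherit their regularity [3, 4].

Fanuel, Aspeel, Delvenne and Suykens [1] proposed to bound the length of every embedding vector, which prevents localization and leads to a semi-definite program. Their out-of-sample formula is a quotient, which they show to be defined almost everywhere. This leaves two basic questions. What does the embedding converge to? Can the denominator become so small that close points are sent far apart? We answer both for the unregularized program used in the experiments of [1].

### 1.1 Notations

Let $M\subset\mathbb R^D$ be a compact connected smooth submanifold of dimension $k\ge1$, with a possibly empty smooth boundary. Let $p$ be a positive Lipschitz probability density on $M$. Integrals are taken with respect to volume, and $B(z,r)=\{x\in M:|x-z|\le r\}$.

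Embeddings take values in $\ell^2$, whose unit sphere is $\mathbb S$, so that no bound on their rank is assumed. Constants $C$ depend on $M$, $p$ and the fixed parameters of the statement at hand. We write $a\asymp b$ if $a/C\le b\le Ca$.

### 1.2 Setting and outline of the main results

**Discrete problem.** Draw $x_1,\dots,x_n$ independently from $p$. For a bandwidth $\sigma>0$, set
$$K(x,y)=e^{-|x-y|^2/\sigma^2},\qquad m(x)=\sum_jK(x,x_j),\qquad m_i=m(x_i),\qquad m_t=\sum_im_i,$$
$$\bar a(x,y)=\frac{K(x,y)}{\sqrt{m(x)m(y)}}-\frac{\sqrt{m(x)m(y)}}{m_t},\qquad d(x)=\bar a(x,x).$$
With $\bar{\mathbf A}_{ij}=\bar a(x_i,x_j)$ and $d_i=d(x_i)$, the program of [1] is
$$\max_{\mathbf B\succeq0}\operatorname{Tr}(\bar{\mathbf A}\mathbf B)\quad\text{subject to}\quad \mathbf B_{ii}\le d_i\ \text{ for all }i.\tag{SDP}$$

**Out-of-sample extension.** Factor a solution as $\mathbf B_{ij}=\Xi_i\cdot\Xi_j$. The extension of [1] is
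$$\Xi(x)=\sqrt{d(x)}\,U(x),\qquad U=\frac F{|F|},\qquad F(x)=\sum_j\bar a(x,x_j)\Xi_j .$$
The length is explicit, so the object to understand is the direction $U$. Asymptotic statements refer to the regime
$$\sigma\to0,\qquad n\sigma^k/\log n\to\infty.\tag{1}$$

**Limit problem.** We show that the continuous counterpart of (SDP) is a constrained harmonic map problem,
$$\min\Big\{\int_M|\nabla u|^2\ :\ u\in H^1(M,\mathbb S),\ \int_Mu\,p=0\Big\}.\tag{HM}$$

The main result is Theorem 2. Up to rotations and subsequences, $U$ converges to a minimizer of (HM) in every Hölder norm, locally away from a closed set of dimension at most $k-7$. For $k\le6$ this set is empty, and we obtain a finite-sample Hölder bound on all of $M$.

Theorem 3 shows that the dimension $k-7$ is attained for every $k\ge7$. Theorem 4 gives a criterion under which (SDP) computes the uniformization of a surface. Proposition 3 shows that convergence in mean square survives adversarial outliers.

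The number seven comes from the classical theory of harmonic maps [5, 6]. That theory says nothing about the discrete solution, since convergence of energies does not prevent a tear on a vanishing fraction of the sample. Our main step is a regularity theorem on the random graph itself (Theorem 1). It rests on the observation that the dual certificate of (SDP) yields a reverse Poincaré inequality at every scale above $\sigma$, with constants independent of the rank.

## 2 Discussion of the variational problem

### 2.1 The program as an energy minimization

For small $\delta>0$, call the sample *$\delta$-good* if $\sigma\le\delta$ and $M$ has a partition into cells $C_1,\dots,C_n$ such that $|x-x_i|\le\delta\sigma$ on $C_i$ and $|n\int_{C_i}p-1|\le\delta$. If $\sigma\le\delta$, this fails with probability at most
$$C(\delta\sigma)^{-k}\exp(-\delta^{k+2}n\sigma^k/C).\tag{2}$$
To see this, apply Chernoff's bound to each Voronoi region of a maximal $\delta\sigma/2$-separated subset of $M$, and split the region into parts of equal probability, one for each sample point in it. Under (1), the Borel–Cantelli lemma shows that almost surely the samples are eventually $\delta_n$-good, with $\delta_n\to0$.

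Fix a $\delta$-good sample. Put $\hat x=x_i$ for $x\in C_i$, and
$$t=|x-y|/\sigma,\qquad\gamma=(\pi\sigma^2)^{k/2},\qquad\zeta(x)=e^{-\operatorname{dist}(x,\partial M)/\sigma},$$
with $\zeta=0$ if there is no boundary. Moving $x$ or $y$ by at most $\delta\sigma$ changes $K$ by $O(\delta e^{-7t^2/8})$. Hence, on $M$,
$$m=n\gamma p\,(1+O(\delta+\zeta)),\qquad m\asymp n\sigma^k,\qquad b_i:=\sqrt{m_id_i}=\sqrt{1-m_i^2/m_t}=1+O(\delta).\tag{3}$$
Define step functions $w,\rho$ by their values on $C_i$,
$$w=\frac{\gamma b_i}{m_i|C_i|},\qquad\rho=\frac{b_i}{|C_i|\sum_jb_j},$$
and set
$$G=\frac{4K}{\gamma\sigma^2},\quad W(x,y)=w(x)w(y)G(\hat x,\hat y),\quad Z=\frac{4\gamma}{\sigma^2},\quad\kappa=\frac{Z(\sum_j b_j)^2}{m_t},\quad\langle g\rangle=\int g\rho .$$
If $g$ equals $g_i$ on $C_i$, substitution gives
$$Z\sum_{i,j}\bar{\mathbf A}_{ij}\sqrt{d_id_j}\,g_ig_j=\iint W(x,y)g(x)g(y)-\kappa\langle g\rangle^2.\tag{4}$$
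By (3), we have $w\asymp1$, $w=1+O(\delta+\zeta)$, $\rho=p+O(\delta)$ and $\kappa\asymp\sigma^{-2}$. Since $\zeta(y)\le e^t\zeta(x)$, it follows that
$$C^{-1}e^{-9t^2/8}\le\sigma^{k+2}W\le Ce^{-3t^2/4},\qquad\sigma^{k+2}|W-G|\le C(\delta+\zeta(x))e^{-3t^2/4}.\tag{5}$$

The energy density and the energy are
$$\Gamma(g,h)(x)=\frac12\int W(x,y)\,(g(x)-g(y))\cdot(h(x)-h(y))\,dy,\qquad E(g,h)=\int\Gamma(g,h).$$
A repeated argument is written once. To treat (HM) at the same time, **the case $\sigma=\delta=0$ means $\Gamma(g,h)=\nabla g\cdot\nabla h$ and $\rho=p$.** A *test map* is a bounded map $M\to\ell^2$ of finite energy.

### 2.2 Useful lemmas

The *step map* of a solution of (SDP) is defined by $u=\Xi_i/\sqrt{d_i}$ on $C_i$.

**Lemma 1 (Optimality conditions).** *Let $u$ be the step map of a solution on a good sample, or let $\sigma=0$ and $u$ minimize (HM). There is $c\in\ell^2$ such that, with*
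$$V=\Gamma(u)+\rho\,c\cdot u,\qquad Q(g,h)=E(g,h)-\int Vg\cdot h,$$
*every test map satisfies*
$$Q(u,g)=-c\cdot\langle g\rangle,\qquad\text{and}\qquad Q(g)\ge0\ \text{ if }\langle g\rangle=0.\tag{6}$$
*If $\sigma>0$, then $u(x)=U(\hat x)\in\mathbb S$, $c=\kappa\langle u\rangle$, and $u$ minimizes $E(v)+\kappa|\langle v\rangle|^2$ among all measurable $v:M\to\mathbb S$.*

The proof is in Appendix B. If $E(u)+|c|\le\Lambda$, then $\|V\|_1\le C\Lambda$. Expanding $Q(g-\langle g\rangle)\ge0$ then gives, for every test map,
$$Q(g)\ge-C\|g\|_1\|g\|_\infty.\tag{7}$$

Let $H_\tau$ be the Neumann heat semigroup of $M$. Its kernel satisfies the classical bounds
$$|\nabla_y^jh_\tau(x,y)|\le C\tau^{-(k+j)/2}e^{-|x-y|^2/(C\tau)}\qquad(0<\tau\le1,\ j\le3);\tag{8}$$
see [8]. We localize with the weights $\eta_{z,r}(x)=e^{-|x-z|/r}$. For $\sigma\le r\le1$ they satisfy $\int\eta\asymp\int\eta^2\asymp r^k$ and, by (5), $\Gamma(\eta)\le Cr^{-2}\eta^2$. Radii are always positive.

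**Lemma 2 (Linear estimates).** *Let $\sigma\le s\le r\le1$, let $\eta=\eta_{z,r}$, and let $g$ be a test map.*

*(i) We have $\int\eta^2|g-H_{s^2}g|^2\le Cs^2\int\eta^2\Gamma(g)$.*

*(ii) Let $\varphi\in C^3(M)$ satisfy the Neumann condition and $|\nabla^j\varphi|\le r^{-j}\eta^2$ for $0\le j\le3$. Then, for all $a\in\ell^2$,*
$$\Big|E(g,\varphi)+\int g\Delta\varphi\Big|\le C\big(\delta+\sqrt{\sigma/r}\big)\,r^{k/2-1}\Big(\int\eta^2\big(\Gamma(g)+r^{-2}|g-a|^2\big)\Big)^{1/2}.$$

The proof is in Appendix A. To correct a small mean we use $R_a(y)=(y-a)/|y-a|$, which is $(1-|a|)^{-1}$-Lipschitz on $\mathbb S$.

**Lemma 3 (Rebalancing).** *Let $\nu$ be a probability measure on $\mathbb S$ with mean $\bar y$, and suppose that $T=I-\int yy^\top d\nu\succeq\tau I$ with $\tau>0$. If $|\bar y|$ is small in terms of $\tau$, then $\int R_a\,d\nu=0$ for some $a$ in the closed span of the support with $|a|\le2|\bar y|/\tau$.*

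*Proof.* The map $a\mapsto\int R_a\,d\nu$ has value $\bar y$ and derivative $-T$ at the origin. Its second derivative is bounded by an absolute constant for $|a|\le1/2$. Apply the inverse function theorem in that span. ∎

If $v$ is admissible for (HM), then $T_v=I-\int vv^\top p$ is bounded below by a positive multiple of $I$. Otherwise the trace-one operator $\int vv^\top p$ has eigenvalue $1$, so $v$ takes only two opposite values. An $H^1$ map of this kind on a connected manifold is constant and cannot have zero mean.

### 2.3 Convergence in mean square

**Proposition 1.** *Let $u_n$ be step maps of solutions on $\delta_n$-good samples, with $\delta_n\to0$. Along a subsequence, and after orthogonal transformations of $\ell^2$, the maps $u_n$ converge in $L^2$ to a minimizer $u$ of (HM), and $E_n(u_n)+|c_n|$ is bounded.*

*Proof.* (Competitors.) Admissible maps exist. Indeed, send $M$ into a sphere by inverse stereographic projection. By Hersch's lemma [9], a Möbius map moves the mean of any non-atomic probability measure on a sphere to the origin.

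Smooth admissible maps with finite-dimensional range have the same infimum $E_*$ as (HM). Given an admissible $v$, let $v_j$ consist of the first $j$ coordinates of $H_{1/j}v$. Then $|v_j|\le1$ and $v_j\to v$ in $H^1$. For $0<\lambda<1$,
$$\big(\lambda v_j,\sqrt{1-\lambda^2|v_j|^2}\big)\to\big(\lambda v,\sqrt{1-\lambda^2}\big)\quad\text{in }H^1.$$
Let $\lambda\to1$ and restore the zero mean by Lemma 3.

(Upper bound.) For a smooth admissible $v$, the densities $\Gamma_n(v)$ are bounded and tend to $|\nabla v|^2$ in the interior, by (5). Lemma 3 gives $a_n\to0$ with $\langle R_{a_n}\circ v\rangle_n=0$. Comparing $u_n$ with $R_{a_n}\circ v$, we get
$$\limsup_n\big(E_n(u_n)+\kappa_n|\langle u_n\rangle_n|^2\big)\le E_*.\tag{9}$$

(Compactness.) Expand $u_n=\sum_{j\ge1}u_{n,j}\varphi_j$ in Neumann eigenfunctions, with eigenvalues $\lambda_j$. By Gram–Schmidt we may rotate so that $u_{n,j}\in\mathbb R^j$ for all $j$. Along a subsequence every coefficient converges. Lemma 2(i) with $r=1$ gives
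$$\sum_{\lambda_j\ge s^{-2}}|u_{n,j}|^2\le Cs^2\qquad(\sigma_n\le s\le1).$$
Hence $u_n\to u$ in $L^2$ and $|u|=1$. Since $\kappa_n\to\infty$, (9) gives $\int up=0$.

(Lower bound.) Let $\varphi$ be a partial sum of the expansion of $u$. By Lemma 2(ii),
$$E_n(u_n)\ge2E_n(u_n,\varphi)-E_n(\varphi)\longrightarrow-2\int u\cdot\Delta\varphi-\int|\nabla\varphi|^2=\int|\nabla\varphi|^2.$$
So $u\in H^1$, and $u$ is a minimizer by (9).

(Multiplier.) We have $E_n(u_n,fu_n)=\int f\,\Gamma_n(u_n)$ for scalar $f$. Testing (6) with $c_n-(c_n\cdot u_n)u_n$ therefore gives
$$c_n\cdot\Big(I-\int u_nu_n^\top\rho_n\Big)c_n=\int(c_n\cdot u_n)\Gamma_n(u_n)\le|c_n|E_n(u_n).$$
The operator in parentheses tends to $T_u$ in norm, so $c_n$ is bounded. ∎

## 3 Regularity of the out-of-sample extension

In this section $u$ is as in Lemma 1, with $\sigma\ge0$ and $E(u)+|c|\le\Lambda$. Its oscillation at scale $r$ is measured by
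$$\Phi(z,r)=r+\min_{a\in\ell^2}\Big(r^{-k}\int\eta_{z,r}^2|u-a|^2\Big)^{1/2}.$$
The minimum is attained at the weighted mean $a_{z,r}$. Replacing it by a nearest unit vector at most doubles $|u-a|$. We also have $\Phi\le C$ and
$$\Phi(z',r')\le e\,(r/r')^{k/2}\,\Phi(z,r)\qquad\text{if }|z-z'|\le r\text{ and }r'\le r.\tag{10}$$

**Theorem 1 (Small oscillation implies Hölder continuity).** *For $0<\alpha<1$ there are $\varepsilon,C>0$, depending only on $M,p,\Lambda,\alpha$, with the following property. Suppose that $\delta\le\varepsilon$, $\sigma\le r_0\le1$ and $\Phi(z,r_0)\le\varepsilon$. Then*
$$\Phi(x,r)\le C(r/r_0)^\alpha\,\Phi(z,r_0)\qquad\text{for }x\in B(z,r_0),\ \sigma\le r\le r_0.\tag{11}$$
*If $\sigma>0$, then $F$ has no zero on $B(z,r_0)$, and $|U(x)-U(y)|\le C(|x-y|/r_0)^\alpha$ there. If $\sigma=0$, the same bound holds for $u$.*

We prove a reverse Poincaré inequality first, and then a decay estimate.

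### 3.1 A consequence of the dual certificate

**Lemma 4 (Reverse Poincaré inequality).** *For $\sigma\le r\le1$,*
$$r^{2-k}\int\eta_{z,r}^2\,\Gamma(u)\le C\,\Phi(z,r)^2.$$

*Proof.* Write $\eta=\eta_{z,r}$ and $\Phi=\Phi(z,r)$. Choose a unit vector $a$ such that $v=u-a$ satisfies $\int\eta^2|v|^2\le4r^k\Phi^2$. Put $J=\int\Gamma(\eta)|v|^2\le Cr^{k-2}\Phi^2$. With primes denoting values at a second point,
$$|\eta v-\eta'v'|^2=(v-v')\cdot(\eta^2v-\eta'^2v')+(\eta-\eta')^2\,v\cdot v'.$$
Integration gives $E(\eta v)\le E(u,\eta^2v)+J$. For $\sigma=0$ this is the product rule.

Since $u$ and $a$ are unit vectors, $u\cdot v=\frac12|v|^2$. Using (6) and then (7), we find
$$E(u,\eta^2v)=\frac12\int V|\eta v|^2-c\cdot\langle\eta^2v\rangle\le\frac12E(\eta v)+Cr^k.$$
The factor $\frac12$ allows absorption, and $E(\eta v)\le2J+Cr^k$. Finally, $\eta(v-v')=(\eta v-\eta'v')-(\eta-\eta')v'$ gives $\int\eta^2\Gamma(u)\le2E(\eta v)+2J$. Since $r\le\Phi$, the claim follows. ∎

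### 3.2 Decay of the oscillation

**Lemma 5.** *Let $0<\theta<1/2$, $r\le1$ and $s:=\theta^{1+k/2}r\ge\sigma$. With $C$ independent of $\theta$,*
$$\Phi(z,\theta r)\le\Big(C\theta+C_\theta\big(\Phi(z,r)+\delta+\sqrt{\sigma/r}\big)\Big)\Phi(z,r).$$

*Proof.* Write $\eta=\eta_{z,r}$, $\tilde\eta=\eta_{z,\theta r}\le\eta$, $\Phi=\Phi(z,r)$ and $\omega=\delta+\sqrt{\sigma/r}$. Let $f=H_{r^2}u$. We estimate the three terms of
$$u-f(z)=(u-H_{s^2}u)+(H_{s^2}u-f)+(f-f(z)).$$

For the first, Lemmas 2(i) and 4 give
$$(\theta r)^{-k}\int\tilde\eta^2|u-H_{s^2}u|^2\le C\theta^{-k}(s/r)^2\Phi^2=C\theta^2\Phi^2.$$

For the second, fix $x\in B(z,r)$ and let $\varphi=\int_{s^2}^{r^2}h_\tau(x,\cdot)\,d\tau$. Then $f(x)-H_{s^2}u(x)=\int u\Delta\varphi$. The function $\varphi$ satisfies the Neumann condition, and $|\nabla^j\varphi|\le C_\theta r^{2-k-j}\eta^2$ by (8). By (6) and Lemma 4,
$$|E(u,\varphi)|=\Big|\int(Vu-\rho c)\varphi\Big|\le C_\theta r^{2-k}\int\eta^2(\Gamma(u)+1)\le C_\theta\Phi^2.$$
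Lemmas 2(ii) and 4 now give $|f-H_{s^2}u|\le C_\theta(\Phi+\omega)\Phi$ on $B(z,r)$.

For the third, apply (8) to $u-a_{z,r}$. This gives $|f(z)-a_{z,r}|\le C\Phi$ and $|f(x)-f(z)|\le C\Phi|x-z|/r$ on $B(z,r)$. Hence
$$(\theta r)^{-k}\int_{B(z,r)}\tilde\eta^2|f-f(z)|^2\le C\theta^2\Phi^2.$$

Outside $B(z,r)$ we have $\tilde\eta^2\le e^{2-2/\theta}\eta^2$. This region therefore contributes at most $C\theta^{-k}e^{-2/\theta}\Phi^2\le C\theta^2\Phi^2$ to $(\theta r)^{-k}\int\tilde\eta^2|u-f(z)|^2$. Add these bounds and use $\theta r\le\theta\Phi$. ∎

### 3.3 Main part of the proof of Theorem 1

*Proof.* (Iteration.) Choose $\theta$ with $C\theta\le\theta^\alpha/2$ in Lemma 5. Then choose $L\ge\theta^{-1-k/2}$ and $\varepsilon$ with $C_\theta(4\varepsilon+L^{-1/2})\le\theta^\alpha/2$. For $x\in B(z,r_0)$ we have $\Phi(x,r_0)\le3\varepsilon$. By induction,
$$\Phi(x,\theta^jr_0)\le\theta^{j\alpha}\Phi(x,r_0)\qquad\text{as long as }\theta^{j-1}r_0\ge L\sigma.$$
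Every $r\in[\sigma,r_0]$ lies within a bounded factor below one of these radii, so (10) gives (11). Its constant is unchanged if $\varepsilon$ is decreased.

Next, $|a_{x,r}-a_{x',r'}|\le C\Phi(x,r)$ when $|x-x'|\le r$ and $r/2\le r'\le r$. Summing over dyadic radii gives, for $x,y\in B(z,r_0)$,
$$|a_{x,s}-a_{y,s}|\le C(|x-y|/r_0)^\alpha\qquad\text{if }\sigma\le s\le|x-y|\le r_0.\tag{12}$$
For $\sigma=0$, let $s\to0$ at Lebesgue points. Pairs with $|x-y|>r_0$ need no argument.

(Extension formula.) Let $\sigma>0$ and $S(x)=\sum_jK(x,x_j)b_j/m_j$. Since $c=\kappa\langle u\rangle$, the positive multiple $\tilde F=\sqrt m\,F/S$ of $F$ equals
$$\tilde F(x)=\int f_x(y)u(y)\,dy-\beta(x)c,\qquad f_x(y)=\frac{K(x,\hat y)w(y)}{\gamma S(x)},\qquad\beta(x)=\frac{m(x)\sum_jb_j}{\kappa\,m_tS(x)},$$
where $\int f_x=1$. Let $x\in B(z,r_0)$, and let $x'\in\mathbb R^D$ satisfy $|x'-x|\le\sigma$. Then $S(x')\asymp1$, and differentiating the Gaussian in $x'$ gives
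$$f_{x'}+\sigma|\nabla_{x'}f_{x'}|\le C\sigma^{-k}\eta_{x,\sigma}^2,\qquad\beta(x')+\sigma|\nabla\beta(x')|\le C\sigma^2.$$
Subtracting $a_{x,\sigma}$ from $u$ and using Cauchy–Schwarz, we obtain
$$|\tilde F(x')-a_{x,\sigma}|+\sigma|\nabla\tilde F(x')|+\big|1-|a_{x,\sigma}|\big|\le C\Phi(x,\sigma)\le C\varepsilon(\sigma/r_0)^\alpha.$$
For small $\varepsilon$ this gives $|\tilde F(x')|\ge1/2$, and therefore
$$|U(x')-a_{x,\sigma}|+\sigma|\nabla U(x')|\le C(\sigma/r_0)^\alpha.$$
The gradient bound proves the claim for $|x-y|\le\sigma$. The bound on $U-a_{x,\sigma}$, together with (12), proves it for $|x-y|\ge\sigma$. ∎

## 4 Discontinuities of the limit

Let $\Sigma(u)$ be the closed set of points that have no neighbourhood on which $u$ has a continuous representative.

**Proposition 2.** *If $u$ minimizes (HM), then $\Sigma(u)$ is empty for $k\le6$ and has Hausdorff dimension at most $k-7$ otherwise.*

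We adapt the method of Schoen and Uhlenbeck [5, 10], which was extended to the Hilbert sphere in [7]. We give the argument because (HM) has a multiplier and a free boundary.

### 4.1 Tangent maps

Let $\mathcal K_l$ be the class of maps $v\in H^1_{\rm loc}(\mathbb R^l,\mathbb S)$ such that
$$-\Delta v=|\nabla v|^2v,\qquad\int|\nabla v|^2\varphi^2\le\int|\nabla\varphi|^2\quad\text{for all }\varphi\in C_c^\infty.\tag{13}$$
Their energy on a ball of radius $R$ is at most $CR^{l-2}$, so exponential weights may be used as cutoffs. Section 3 thus applies to them, with $\sigma=0$, $c=0$ and the Euclidean heat kernel.

Such a map is smooth off $\Sigma(v)$. Indeed, (11) with $\alpha=3/4$ and Lemma 4 give $\int_{B(x,r)}|\Delta v|\le Cr^{l-1/2}$ locally there. The Newtonian potential then gives $\nabla v\in C^{1/2}$, and Schauder estimates give the higher derivatives. These linear estimates apply to $v\cdot e$ uniformly over unit vectors $e$, and hence to $v$.

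For a minimizer $u$ and any $u'\in H^1(M,\mathbb S)$, (6) and (7) give
$$E(u')-E(u)=Q(u'-u)-2c\cdot\langle u'-u\rangle\ge-C\|u'-u\|_1.\tag{14}$$
The same computation shows that maps in $\mathcal K_l$ minimize energy under compactly supported changes.

At a point $z$, take a chart centred at $z$ whose differential there is an isometry. If $z\in\partial M$, use a half-ball and extend $u$ by even reflection. Below, *homogeneous* means homogeneous of degree zero.

**Lemma 6.** *Let $u$ minimize (HM) or belong to $\mathcal K_k$, and let $r_j\to0$. In such a chart, along a subsequence and after linear isometries of the target, $u(r_j\,\cdot)$ converges in $L^2_{\rm loc}$ to a homogeneous $v\in\mathcal K_k$. If $r_jy_j\in\Sigma(u)$ and $y_j\to y$, then $y\in\Sigma(v)$.*

*Proof.* (Convergence.) By Lemma 4, $\Theta(r)=r^{2-k}\int_{|x|<r}|\nabla u|^2$ is bounded. Apply the compactness argument of Proposition 1 to the Neumann eigenfunctions of all unit lattice cubes, listed in one sequence. This gives convergence in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$.

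(Limit equations.) The inequality in (13) follows from (7) by lower semicontinuity, since the error terms are $O(r_j)$ after rescaling. For the equation we use the conservation laws of [11]. Testing (6) with $\varphi(u^ae_b-u^be_a)$ gives
$$\int(u^a\nabla u^b-u^b\nabla u^a)\cdot\nabla\varphi=O(\|\varphi\|_1).$$
In the limit, $v^a\nabla v^b-v^b\nabla v^a$ is divergence free. Test this with $\varphi v^b$, sum over $b$ and use $|v|=1$ to get the equation. At a boundary point the test functions need not vanish on $\partial M$, so the relations on the two half-spaces add up.

(Homogeneity.) If $k\le2$, then $\Theta(r)\to0$ and $v$ is constant. If $k\ge3$, apply (14) to the map equal to $u(rx/|x|)$ for $|x|<r$ and to $u$ elsewhere. The metric is $I+O(|x|)$, so for almost all small $r$,
$$\int_{|x|<r}|\nabla u|^2\le(1+Cr)\frac r{k-2}\int_{|x|=r}\big(|\nabla u|^2-|\partial_ru|^2\big)+Cr^k.$$
It follows that $\Theta'(r)\ge r^{2-k}\int_{|x|=r}|\partial_ru|^2-C$. Thus $|x|^{2-k}|\partial_ru|^2$ is integrable near the origin, which forces $\partial_rv=0$.

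(Discontinuities.) Suppose that $v$ is continuous near $y$. Convergence in $L^2_{\rm loc}$ and $|u|=1$ give $\lim_{s\to0}\limsup_j\Phi(r_jy_j,sr_j)=0$. By Theorem 1, $r_jy_j\notin\Sigma(u)$ for large $j$. ∎

### 4.2 Proof of Proposition 2

*Proof.* (Dimension reduction.) Suppose that $\mathcal H^s(\Sigma(u))>0$ for some $s\ge0$. We use two standard facts about Hausdorff content [10, 12]:

- At $\mathcal H^s$-almost every point $z$ of a set $A$, we have $\limsup_{r\to0}r^{-s}\mathcal H^s_\infty(A\cap B(z,r))>0$.
- If sets $A_j$ eventually lie in every neighbourhood of a compact set $A$, then $\mathcal H^s_\infty(A)\ge\limsup_j\mathcal H^s_\infty(A_j)$.

With Lemma 6, they show that a suitable blow-up at almost any point of $\Sigma(u)$ is a homogeneous $v\in\mathcal K_k$ with $\mathcal H^s(\Sigma(v))>0$.

Blowing up a homogeneous map at $y\ne0$ preserves its translation invariances and adds invariance along $y$. Choose, among homogeneous maps in $\mathcal K_k$ with $\mathcal H^s(\Sigma(v))>0$, one whose invariance subspace has the largest dimension. Almost all of $\Sigma(v)$ then lies in this subspace, whose dimension is therefore at least $s$.

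Now maximize this dimension among all non-constant homogeneous maps in $\mathcal K_k$, and call the maximum $k-l\ge s$. A maximizer is continuous off its invariance subspace, since otherwise a further blow-up would enlarge it. Its restriction $v$ to the orthogonal complement belongs to $\mathcal K_l$, as slowly varying cutoffs along the subspace show. It is non-constant, homogeneous and smooth off the origin. It remains to show that $l\ge7$.

(Exclusion of low dimensions.) The case $l=1$ is incompatible with $v\in H^1_{\rm loc}$. Let $l\ge2$, view $v$ as a map on $S^{l-1}$, and put $f=|\nabla v|$. Test (13) with $f$ times a radial function. Since the optimal Hardy constant is $(l-2)^2/4$, we obtain on $S^{l-1}$
$$\int f^4\le\int|\nabla f|^2+\frac{(l-2)^2}4\int f^2.$$
The component of $\nabla^2v$ along $v$ is the matrix $-\partial_iv\cdot\partial_jv$, whose squared norm is at least $f^4/(l-1)$. The orthogonal component has norm at least $|\nabla f|$. Bochner's formula and $|\Delta v|=f^2$ give
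$$\int|\nabla f|^2+\frac1{l-1}\int f^4\le\int|\nabla^2v|^2=\int f^4-(l-2)\int f^2.$$
Combining the two inequalities,
$$\frac1{l-1}\int f^4\le\frac{(l-2)(l-6)}4\int f^2.$$
Since $f\not\equiv0$, we conclude that $l\ge7$, and so $s\le k-7$. Taking $s=0$ settles the case $k\le6$. ∎

### 4.3 Putting the pieces together

**Theorem 2 (Uniform convergence of the SDP embedding).**

*(i) Assume (1). Almost surely, for any choice of solutions of (SDP), every subsequence has a further subsequence along which the following holds. There are orthogonal transformations $O_n$ and a minimizer $u$ of (HM) such that, on every compact set $A\subset M\setminus\Sigma(u)$, the map $U_n$ is eventually defined and*
$$O_nU_n\to u\quad\text{in }C^\alpha(A)\text{ for all }\alpha<1.$$
*The set $\Sigma(u)$ is empty if $k\le6$, and has dimension at most $k-7$ otherwise.*

*(ii) Let $k\le6$ and $0<\alpha<1$. There is $C=C(M,p,\alpha)$ such that, for all $n$ and all $\sigma\le1/C$, the following holds with probability at least $1-C\sigma^{-k}e^{-n\sigma^k/C}$. For every solution of (SDP), the out-of-sample extension is defined on all of $M$, and*
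$$|U(x)-U(y)|\le C|x-y|^\alpha\qquad\text{for all }x,y\in M.$$

*Proof.* (i) Consider any sequence of $\delta_n$-good samples with $\delta_n\to0$. Take the subsequence, the rotations and the bound $\Lambda$ from Proposition 1, and fix $\alpha<\alpha'<1$.

If $z\notin\Sigma(u)$, the oscillation $\Phi(z,r)$ of $u$ tends to zero with $r$. Choose $r_0$ such that it is less than the constant $\varepsilon$ of Theorem 1 for the exponent $\alpha'$. By convergence in $L^2$, the same holds for $u_n$ when $n$ is large. The maps $U_n$ are thus defined and bounded in $C^{\alpha'}(B(z,r_0))$.

Since $U_n(\hat x)=u_n(x)$, their only possible limit on $B(z,r_0/2)$ is $u$. The Arzelà–Ascoli theorem, interpolation and a finite cover give convergence in $C^\alpha(A)$. Proposition 2 describes $\Sigma(u)$.

(ii) There is $\delta>0$ such that the conclusion holds, with constant $1/\delta$, for every solution on every $\delta$-good sample. Otherwise, counterexamples with $\delta\to0$ would contradict the deterministic argument above, with $A=M$. Apply (2) with this $\delta$. ∎

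By (3), the embedding itself satisfies
$$\sqrt{n\gamma}\;O_n\Xi_n\to u/\sqrt p$$
locally uniformly off $\Sigma(u)\cup\partial M$. Its length records the density and its direction solves (HM), which accounts for the annular pictures in [1]. If the minimizer is unique up to rotation, the whole sequence converges after rotations.

## 5 Illustrative examples

We assume (1) throughout, and all limits are almost sure.

### 5.1 Tearing from dimension seven on

**Theorem 3 (Sharpness).** *Let $l\ge7$, let $B^l$ be the closed unit ball, and let $p$ be uniform on $M=B^l\times M'$. Here $M'$ is a point, or a closed connected manifold with spectral gap greater than $(3l-1)/2$. Then, after rotations,*
$$U_n(x,x')\to x/|x|\quad\text{locally uniformly on }\{x\ne0\}.$$

In particular, there are pairs of sample points at vanishing distance whose directions become antipodal. Taking $l=7$, and $M'$ a point or a small sphere, gives a tear of dimension $k-7$ for every $k\ge7$.

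*Proof.* Let $r=|x|$ and $Q(g)=\int(|\nabla g|^2-(l-1)g^2/r^2)$. For admissible $v$ we have $E(v)-E(x/r)=\sum_aQ(v^a)$. It suffices to show that $Q\ge0$ on functions of mean zero, with equality only on the span of the $x_a/r$. Every minimizer is then a linear image of $x/r$ of unit length, and hence an isometric image.

First let $M=B^l$. A spherical harmonic component $g$ of degree $j\ge1$ contributes
$$\int\Big(|\partial_rg|^2+\big(j(j+l-2)-(l-1)\big)\frac{g^2}{r^2}\Big)\ge0.$$
For $g\ne0$, equality requires $j=1$ and $\partial_rg=0$.

For the radial component, let $\beta\in(1,2]$ solve $\beta(l-2-\beta)=l-1$. Such a root exists because $l\ge7$. Set
$$\psi=\frac{r^2+(2/\beta)r^{-\beta}}{3l-1}.$$
Then $\psi\in H^1$, $\psi\ge2/(3l-1)$, $\psi'(1)=0$ and $\Delta\psi+(l-1)\psi/r^2=1$. Hence $Q(\psi,g)=-\int g$ for all $g\in H^1$. Write a radial $g$ as $g_0+\lambda\psi$, with $g_0$ vanishing on the boundary. Then
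$$Q(g)=Q(g_0)-2\lambda\int g+\lambda^2\int\psi.\tag{15}$$
Hardy's inequality gives $Q(g_0)>0$ unless $g_0=0$, since $(l-2)^2/4>l-1$. So $Q(g)>0$ for every non-zero radial $g$ of mean zero. This settles the case of the ball.

Minimizing (15) over $\lambda$ also shows that, for all $g\in H^1(B^l)$,
$$Q(g)\ge-\frac{(\int g)^2}{\int\psi}\ge-\frac{3l-1}2\int g^2.$$
On $B^l\times M'$, every non-constant eigenmode of $M'$ therefore contributes strictly positively. ∎

### 5.2 Uniformization of surfaces

Let $M$ be diffeomorphic to $S^2$. By the uniformization theorem and Hersch's lemma, there is a conformal diffeomorphism $\Psi:M\to S^2$ with $\int\Psi p=0$. Let $q$ be the density of the law of $\Psi(x_1)$ relative to the uniform probability measure. Let $q_j$ be its spherical harmonic component of degree $j$, and set
$$\chi=\sum_{j\ge2}\frac{\|q_j\|_2^2}{(j-1)(j+2)}\le\frac{\|q\|_2^2-1}4 .$$

**Theorem 4 (The program computes the uniformization).** *If $\chi<1/2$, and in particular if $\|q\|_2^2<3$, then after rotations $U_n\to\Psi$ in $C^\alpha(M)$ for all $\alpha<1$. If $\chi>1/2$, no subsequence converges to $\Psi$ after rotations.*

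*Proof.* By conformal invariance of the energy, we may study (HM) on $S^2$ with density $q$, where $\Psi$ is the identity. For admissible $v$, the difference $E(v)-E(\Psi)$ is a positive multiple of $\sum_aQ(v^a)$, where
$$Q(g)=\|\nabla g\|_2^2-2\|g\|_2^2=A(g)-2g_0^2,\qquad A(g)=\sum_{j\ge2}(j-1)(j+2)\|g_j\|_2^2.$$
Since $q_0=1$ and $q_1=0$, the zero-mean constraint reads $g_0=-\sum_{j\ge2}(g_j,q_j)_{L^2}$. Cauchy–Schwarz gives $g_0^2\le\chi A(g)$, and the constant $\chi$ is optimal.

If $\chi<1/2$, then $Q\ge0$ under the constraint, with equality only for linear functions. So $\Psi$ is the unique minimizer up to rotation, and Theorem 2 applies.

If $\chi>1/2$, some smooth $g$ satisfying the constraint has $Q(g)<0$. Were $\Psi$ a minimizer, (6) and $-\Delta\Psi=2\Psi$ would force $c=0$ and $V=2$. This contradicts the inequality in (6). ∎

### 5.3 Outliers

Robustness to outliers was observed numerically in [1]. The energy formulation gives a proof.

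**Proposition 3.** *Add $N$ arbitrary points of $\mathbb R^D$ to the sample, where $N=o(n\sigma^2)$ and $N^2=o(n^2\sigma^{k-2})$. The step maps formed by the directions assigned to $x_1,\dots,x_n$ still converge in $L^2$ to minimizers of (HM), up to subsequences and rotations.*

*Proof.* Primes refer to the enlarged sample. As in (4), the program minimizes $E'(v)+\kappa'|\langle v\rangle'|^2$ over unit vectors $v_i$. The pair weights are $ZK(x_i,x_j)b_i'b_j'/(m_i'm_j')$, and the weights of the mean are proportional to $b_i'\le1$.

We have $m\le Cn\sigma^k$ on all of $\mathbb R^D$, so $\sum_{i\le n}(m_i'-m_i)\le CNn\sigma^k$. By Markov's inequality, $m_i'=(1+o(1))m_i$ uniformly outside a set of $o(n\sigma^2)$ exceptional indices. For the other indices $i\le n$ we also have $b_i'=1+o(1)$, because $m_t'\ge m_t$.

Each outlier and each exceptional point has total weight $O(1/(n\sigma^2))$ towards the original points. Hence
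$$E'(v)=(1+o(1))E(v)+o(1)+E_{\rm out}(v),$$
where $E_{\rm out}\ge0$ involves only pairs of outliers. The weights of the two means differ by $o(1)$ in total variation. Moreover, $m_t'\le2m_t+2N^2$ implies $\kappa'\to\infty$.

Evaluate a smooth admissible map at the original points, give all outliers one common direction, and rebalance by Lemma 3. This competitor has $E_{\rm out}=0$ and yields (9) with $\kappa'$ and $\langle\cdot\rangle'$. The compactness and lower bound steps of Proposition 1 apply unchanged. ∎

## 6 Related work

**Convergence of embeddings.** The paper [1] proves existence for a variational problem at fixed bandwidth, and approximates the objective and constraints of a regularized variant. Proposition 1 follows the variational approach of García Trillos and Slepčev [3], including the use of step functions. Regularity for linear equations on random graphs is studied in [4, 13]. Convergence of Maximum Variance Unfolding is studied in [14], where a Lipschitz bound is imposed by the constraints. The program (SDP) has no such constraint.

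**Non-local and discrete harmonic maps.** The closest result to Theorem 1 is due to Canevari and Taylor [15]. For a liquid crystal energy in three dimensions, with a convolution kernel and a fixed finite-dimensional target, they prove a small-energy Hölder estimate and uniform convergence off the singular set. Garban and de Montgolfier [16] prove Hölder estimates for harmonic maps from $\mathbb Z^2$ to $S^2$. Theorem 1 covers random graphs in every dimension, up to the boundary and independently of the rank. Deducing decay from a reverse Poincaré inequality and harmonic approximation is a classical scheme [17].

**Dimension seven.** The threshold for minimizing maps into spheres of large dimension, and the Bochner argument of Section 4.2, go back to Schoen and Uhlenbeck [5]. See [18] for the sharp result for stable maps. Jäger and Kaul [6] proved that the equator map minimizes energy for its boundary values exactly from dimension seven on. The proof of Theorem 3 replaces those boundary values by a mean constraint.

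Karpukhin and Stern [19] and Vinokurov [7] connect sphere-valued maps with eigenvalue optimization. The latter proves the sharp bound $k-7$ for the resulting harmonic maps on closed manifolds. Proposition 2 is an adaptation of this theory.

**Conformal parameterization.** Spherical conformal maps are commonly computed by local descent of a non-convex energy with a centre of mass normalization [20, 21]. Under the condition of Theorem 4, the convex program (SDP) finds this map from the points alone.

## 7 Conclusions

At small bandwidth, the SDP embedding solves a constrained harmonic map problem. Its out-of-sample extension is uniformly Hölder continuous on manifolds of dimension at most six, and tears occur in every higher dimension.

Our statements pass to subsequences because (HM) can have non-congruent minimizers, as on a flat square torus. The constant in Theorem 2(ii) comes from compactness, and we obtain no rate of convergence. It also remains to decide whether the tear of Theorem 3 persists under all small changes of the density.

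## Appendix A. Linear estimates

*Proof of Lemma 2(i).* We first show that, for all $R\ge\sigma$,
$$\min_a\int_{B(x,R)}|g-a|^2\le CR^2\int_{B(x,CR)}\Gamma(g).\tag{16}$$
For $\sigma=0$ this is the Poincaré inequality. For $\sigma>0$ and small $R$, the ball lies in a uniformly bi-Lipschitz image of a cube of side $CR$. Divide this cube into subcubes $A$ of side $\asymp\sigma$, and let $g_A$ be the averages of $g$. For adjacent subcubes $A,A'$, the lower bound in (5) gives
$$\int_A|g-g_A|^2+\sigma^k|g_A-g_{A'}|^2\le C\sigma^2\int_A\Gamma(g).$$
The Poincaré inequality on the grid of subcubes has constant $C(R/\sigma)^2$, which gives (16). Larger radii follow from a finite cover and connectedness.

By Jensen's inequality and (8),
$$\int\eta^2|g-H_{s^2}g|^2\le C\sum_{j\ge1}e^{-j^2/C}s^{-k}\iint_{|x-y|\le js}\eta(x)^2|g(x)-g(y)|^2.$$
Apply (16) to the balls of radius $2js$ centred on a maximal $js$-separated set. Their dilates have bounded overlap, and $\eta$ varies on each by a factor at most $e^{Cj}$. The $j$-th double integral is thus at most $Ce^{Cj}(js)^{k+2}\int\eta^2\Gamma(g)$. Summing over $j$ proves the claim. ∎

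*Proof of Lemma 2(ii).* For $\sigma=0$ the left side vanishes. Let $\sigma>0$, and note that
$$\int\eta^2\zeta^2\le C\sigma r^{k-1},\qquad|\varphi(x)-\varphi(y)|\le C(\sigma/r)\,te^{Ct}\eta(x)^2.$$

(Changing the kernel.) By (5), $(W-G)^2/W\le C(\delta+\zeta(x))^2\sigma^{-k-2}e^{-3t^2/8}$. By Cauchy–Schwarz, replacing $W$ by $G$ changes $E(g,\varphi)$ by at most
$$C\Big(\int\eta^2\Gamma(g)\Big)^{1/2}\Big(r^{-2}\int\eta^2(\delta+\zeta)^2\Big)^{1/2},$$
which is of the required size.

(Expansion.) The form with kernel $G$ equals $\int g\,\mathcal L\varphi$, where $\mathcal L\varphi(x)=\int G(x,y)(\varphi(x)-\varphi(y))\,dy$. Both $\mathcal L\varphi$ and $\Delta\varphi$ have integral zero, so $g$ may be replaced by $g-a$. By Cauchy–Schwarz, it remains to prove the following weighted form of the expansion in [2]:
$$|\mathcal L\varphi+\Delta\varphi|\le C(\sigma/r+\zeta)\,r^{-2}\eta^2.\tag{17}$$

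Near $x$, write a smooth extension of $M$ as a graph over the tangent space, with coordinate $h$. Points outside this chart contribute $O(e^{-1/(C\sigma^2)})$, which is negligible because $\eta\ge e^{-C/\sigma}$. In the chart, $|x-y|^2=|h|^2+O(|h|^4)$ and $dy=(1+O(|h|^2))\,dh$.

Replace $G\,dy$ by the flat Gaussian, and $\varphi$ by its Taylor polynomial of order two. The error is $O(\sigma r^{-3}\eta(x)^2)$. Integration over all of $\mathbb R^k$ would now give exactly $-\Delta\varphi(x)$.

Let $\lambda=\operatorname{dist}(x,\partial M)$. The boundary removes a region at distance at least $\lambda/C$ from the origin, which changes the quadratic term by $O(\zeta r^{-2}\eta^2)$.

For the linear term, replace the domain by its tangent half-space at the nearest boundary point $h_0$. The two differ by a layer of thickness $O(|h-h_0|^2)$, also at distance at least $\lambda/C$ from the origin. This costs $O(\zeta r^{-1}\eta^2)$. The first moment of the kernel over the half-space is normal to its boundary and has size $O(\sigma^{-1}e^{-\lambda^2/(C\sigma^2)})$. By the Neumann condition, the component of $\nabla\varphi(x)$ in that direction is $O(\lambda r^{-2}e^{C\lambda/\sigma}\eta^2)$. Their product is $O(\zeta r^{-2}\eta^2)$, which proves (17). ∎

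## Appendix B. Dual certificate

*Proof of Lemma 1.* (Discrete problem.) Since $d_i>0$, the program is strictly feasible. As in [1], duality gives multipliers $y_i$ such that
$$\operatorname{Diag}(y)-\bar{\mathbf A}\succeq0,\qquad(\operatorname{Diag}(y)-\bar{\mathbf A})\mathbf B=0,\qquad y_i(d_i-\mathbf B_{ii})=0.$$
The first condition gives $y_i\ge d_i>0$. Hence $|u|=1$ and $F(x_i)=y_i\Xi_i$, so $u(x)=U(\hat x)$.

Put $Y=Zy_id_i/|C_i|$ on $C_i$. By (4), the form
$$\int Yg^2-\iint W(x,y)g(x)g(y)+\kappa\langle g\rangle^2$$
is non-negative on step functions and vanishes on the coordinates of $u$. Averaging an arbitrary $g\in L^2$ over the cells does not increase the first term and leaves the others unchanged. So the form is non-negative on all of $L^2$, and the coordinates of $u$ lie in its kernel.

With $V(x)=\int W(x,y)\,dy-Y(x)$, this form is $Q(g)+\kappa\langle g\rangle^2$. This proves (6) with $c=\kappa\langle u\rangle$. It also proves minimality, since $\int V|v|^2$ is the same for all $v:M\to\mathbb S$. Testing (6) with $fu$, for scalar $f$, identifies $V=\Gamma(u)+\rho\,c\cdot u$.

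(Limit problem.) For a test map $g$, write $g^\perp=g-(g\cdot u)u$. Since $T_u$ is invertible, the implicit function theorem gives a smooth curve $a(s)$ with $a(0)=0$ such that
$$v_s=\frac{u+sg-a(s)}{|u+sg-a(s)|}$$
is admissible for small $s$. We have $a'(0)=T_u^{-1}\langle g^\perp\rangle$ and $\dot v_0=g^\perp-a'(0)^\perp$. Minimality gives $E(u,\dot v_0)=0$, that is,
$$E(u,g^\perp)=-c\cdot\langle g^\perp\rangle\qquad\text{with }c=T_u^{-1}\int|\nabla u|^2u.$$
Adding $E(u,(g\cdot u)u)=\int|\nabla u|^2\,g\cdot u$ yields the equation in (6).

It follows that $Q(v_s-u)=E(v_s)-E(u)\ge0$, and so $Q(\dot v_0)\ge0$. Enlarge $\ell^2$ by an orthogonal unit vector $e$, which does not change the value of (HM). For $g=fe$ with $\langle f\rangle=0$ we have $\dot v_0=fe$, and hence $Q(f)\ge0$. Summing over coordinates proves the inequality in (6). ∎
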